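# On the Number of Arithmetic Operations Needed to Invert a Birth-and-Death Matrix with Catastrophes

Claude

*Autonomous unpublished manuscript*

## Abstract

Katehakis, Smit and Spieksma compute in $O(\ell^2)$ operations the inverse of a rate matrix of order $\ell+1$ that is tridiagonal apart from its first column. We determine the best constant in this bound, for programs that use the four arithmetic operations, start from $O(\ell)$ rational functions of the parameters, and produce every entry of the inverse.

Up to $O(\ell)$, exactly $\ell^2$ multiplications or divisions and $\ell^2/2$ additions or subtractions are needed, and one algorithm attains both numbers. The lower bounds already hold for element homogeneous matrices, which have three parameters.

With a general second nonzero column, each of the two numbers can still be attained, but not both at once. We prove that $\frac53\ell^2-O(\ell)$ operations are then necessary, while $2\ell^2+O(\ell)$ suffice. The proof rests on a trade-off between additions and multiplications that remains valid with divisions and rational preprocessing.

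## 1 Introduction

### 1.1 Motivation

Consider a birth-and-death process that can jump to state $0$ from every state and is killed in state $0$. If $B$ is its rate matrix, then $-B^{-1}$ lists its expected occupation times. Katehakis, Smit and Spieksma [7] give two quadratic algorithms for all entries of this inverse, one for general rates and a simpler one for constant rates. They also indicate how further nonzero columns can be handled within the same order of complexity.

The order cannot be improved, since the output has quadratic size. The remaining question is how many operations each entry requires. Counting the outputs gives a lower bound of one per entry, whereas the general algorithm of [7] uses five on average.

We show that the answer is $3/2$, and that constant rates do not lower it. For two general columns we show that the answer is strictly larger and lies between $5/3$ and $2$. We do not determine its exact value.

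The model and the results are stated in Section 1.2. Section 2 contains the algorithm and the matching lower bound, and Section 3 treats the second column. Section 4 gives applications.

### 1.2 Preliminaries

Let $B$ act on vectors $\varphi=(\varphi_0,\dots,\varphi_\ell)$ by

$$
\begin{aligned}
(B\varphi)_0&=u_0(\varphi_1-\varphi_0)-d_0\varphi_0,\\
(B\varphi)_i&=u_i(\varphi_{i+1}-\varphi_i)+d_i(\varphi_{i-1}-\varphi_i)+z_i(\varphi_0-\varphi_i)+w_i(\varphi_1-\varphi_i),\quad 1\le i\le\ell .
\end{aligned}
$$

Here $u_\ell=0$, and terms containing $u_\ell$ are omitted throughout. The other $u_i$ and all $d_i$ are positive, and $z_i,w_i\ge0$. We write $N=-B^{-1}$ and distinguish three families.

* **Two columns.** All $4\ell+1$ rates are free parameters. This is the matrix of [7, §2.1.2], with the two nonzero entries of its top row reparametrized.
* **One column.** All $w_i$ vanish. This is the main matrix of [7], where the rates are called $b_i^u,b_i^d,b_i^z$.
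* **Homogeneous.** All $w_i$ vanish, the parameters are $d>0$ and $\gamma,\psi\in(0,1)$, and
$$
d_i=d,\qquad u_i=\frac{d\gamma}{\psi},\quad z_i=\frac{d(1-\gamma)(1-\psi)}{\psi}\quad(i<\ell),\qquad z_\ell=\frac{d(1-\psi)}{\psi}. \tag{1}
$$

Every triple of positive constant rates has the form (1), with $\gamma,\psi$ as in [7, §2.3]. The last row is the truncation of [7, §2.4].

A *program* starts from $r$ *inputs*, which may be arbitrary rational functions of the parameters, and from real constants. Each step applies one of $+,-,\times,/$ to two available quantities. We write $M$ for the number of multiplications and divisions, and $A$ for the number of additions and subtractions. The program *inverts* $B$ if every entry of $B^{-1}$ occurs among its inputs and results.

Normally the inputs are the rates, so that $r=O(\ell)$. Allowing other inputs means that the lower bounds grant free preprocessing, including the square root that gives $\gamma$ and $\psi$. The bounds also cover the worst case of a finite algorithm with sign tests. Such an algorithm follows a single path on some open set of parameters, and that path is a program.

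**Theorem 1.** *In each of the three families, a program with $r$ inputs that inverts $B$ satisfies*
$$M\ge \ell^2-r-1,\qquad A\ge \tfrac12\ell(\ell+1)-r .$$
*In the homogeneous and one-column families, Algorithm 1 inverts $B$ from its rates with $M=\ell^2+O(\ell)$ and $A=\frac12\ell^2+O(\ell)$.*

**Theorem 2.** *In the two-column family, a program with $r$ inputs that inverts $B$ satisfies*
$$M+A\ge \tfrac13\,(5\ell^2-2\ell-7r-3).$$
*With the rates as inputs, each of the pairs $(M,A)=(\frac32\ell^2,\frac12\ell^2)$ and $(M,A)=(\ell^2,2\ell^2)$ is attained up to $O(\ell)$.*

Thus both bounds of Theorem 1 remain sharp for two columns. No argument that bounds $M$ and $A$ separately can prove Theorem 2.

### 1.3 Related Literature

The earlier work on these inverses that we know of concerns upper bounds. Li et al. [9] compare operation counts for tridiagonal matrices, and Ikebe [6] describes the rank one triangle in the inverse of a Hessenberg matrix. The matrix $B$ is quasiseparable, so a compressed form of its inverse can be found in linear time; see Eidelman and Gohberg [4] and Pernet and Storjohann [10]. Algorithm 1 is an explicit instance of this approach, with pivots formed without subtraction as in Grassmann, Taksar and Heyman [5]. Our main contribution is the lower bounds. Like [7], they concern the task of producing every entry.

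The two counting principles in Proposition 2 are classical. The first is the dimension bound for multiplications [3]. The second uses the fact that every result is a monomial in the inputs and the results of additions, which also underlies the work of Borodin and Cook [1]. Additive bounds of the type in Kirkpatrick and Kedem [8] are limited by the number of variables, which here is $O(\ell)$ or three.

The closest precedents for Theorem 2 concern matrix products. Winograd's identity [13], which we use, exchanges multiplications for additions. Probert [11] and Bshouty [2] show that bilinear algorithms for the $2\times2$ product with seven multiplications need fifteen additions. We cannot restrict attention to bilinear or division-free programs. The inverse is a rational function of the rates, and Strassen's elimination of divisions [12] does not preserve the total operation count. We know of no earlier bound that gives Theorem 3 below in the presence of divisions and preprocessing.

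## 2 Optimal Computation of the Inverse of Matrix $B$

### 2.1 The Algorithm

We state the algorithm for two columns, so that it covers all three families.

**Algorithm 1.**

*At stage 1,* compute for $i=\ell,\dots,1$
$$
\zeta_i=z_i+\frac{u_i\zeta_{i+1}}{p_{i+1}},\qquad
\chi_i=w_i+\frac{u_i\chi_{i+1}}{p_{i+1}},\qquad
p_i=d_i+\zeta_i+\chi_i .
$$

*At stage 2:*

a) Put $\delta=d_0/u_0$, $a_1=1/(\delta(d_1+\zeta_1))$, and $a_{i+1}=a_iu_i/p_{i+1}$ for $1\le i<\ell$.

b) Starting from $x_0=1$ and $\eta_0=\tau_0=0$, compute for $i=1,\dots,\ell$
$$
x_i=\frac{d_ix_{i-1}}{p_i},\qquad
\eta_i=\frac{d_i\eta_{i-1}+\delta\chi_i}{p_i},\qquad
\tau_i=\tau_{i-1}+\frac1{a_ip_ix_i},\qquad y_i=a_i\tau_i .
$$

c) Put $h_i=1+\eta_i$ and $f_i=h_i+x_i\tau_i$ for $0\le i\le\ell$.

*At stage 3,* put $N(i,0)=1/d_0$, and for $j\ge1$ put
$$
N(i,j)=\begin{cases}f_ia_j,& i\le j,\\ h_ia_j+x_iy_j,& i>j.\end{cases} \tag{2}
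$$

The algorithm contains no subtraction. To obtain $B^{-1}$ in place of $N$, change the signs of $1/d_0$, $a_j$ and $y_j$ before stage 3.

**Proposition 1.** *The matrix (2) satisfies $BN=-I$.*

*Proof.* Column $0$ is correct because $B\mathbf 1=(-d_0,0,\dots,0)'$. For $1\le i\le\ell$ define
$$(L\varphi)_i=u_i\varphi_{i+1}+d_i\varphi_{i-1}-(u_i+d_i+z_i+w_i)\varphi_i ,$$
so that $(B\varphi)_i=(L\varphi)_i+z_i\varphi_0+w_i\varphi_1$. Stage 1 gives
$$p_i+u_id_{i+1}/p_{i+1}=u_i+d_i+z_i+w_i .$$
Substituting the recursions of stage 2, we obtain
$$Lx=0,\qquad L\eta=-\delta w,\qquad Lh=-z-(1+\delta)w. \tag{3}$$

Fix $j\ge1$ and put $\sigma_i=\tau_{\min(i,j)}$. Column $j$ of (2) is $a_j\varphi$, where $\varphi_i=h_i+x_i\sigma_i$. We have $\varphi_0=1$ and
$$\varphi_1=1+\frac{\delta\chi_1}{p_1}+\frac1{a_1p_1}=1+\delta .$$
Hence $(B\varphi)_0=0$. For $i\ge1$, Eq. (3) gives
$$(B\varphi)_i=u_ix_{i+1}(\sigma_{i+1}-\sigma_i)-d_ix_{i-1}(\sigma_i-\sigma_{i-1}).$$
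The first product equals $1/a_i$ for $i<j$ and is zero otherwise. The second equals $1/a_i$ for $i\le j$ and is zero otherwise. So $a_jB\varphi$ is minus the $j$th unit vector. ∎

Stages 1 and 2 take $O(\ell)$ operations, and each entry with $i\le j$ takes one multiplication. For an entry below the diagonal there are three counts.

* If $w=0$, then $h_i=1$, and the entry takes one multiplication and one addition.
* For general $w$, Eq. (2) takes two multiplications and one addition.
* Alternatively, after $O(\ell)$ preliminary products, Winograd's identity
$$h_ia_j+x_iy_j=(x_i+a_j)(h_i+y_j)-x_ih_i-a_jy_j \tag{4}$$
takes one multiplication and four additions or subtractions.

This proves the upper bounds in Theorems 1 and 2.

### 2.2 The Lower Bound in the Homogeneous Case

For later use, let a program work in a rational function field $K$ over a field of constants $k\supseteq\mathbb R$. Its *nodes* are the element $1$, the nonzero inputs and the nonzero results, in this order. A node that is a result has one of the forms
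$$\alpha g,\qquad \alpha g\,(g')^{\pm1},\qquad \alpha g+\beta g', \tag{5}$$
where $g,g'$ are earlier nodes and $\alpha,\beta\in k^*$. The second form is needed only for steps counted by $M$, and the third only for steps counted by $A$.

Let $V$ be the $k$-linear span of the nodes. Let $\Gamma$ be the subgroup of $K^*/k^*$ that they generate.

**Proposition 2.** *We have $\dim V\le M+r+1$ and $\operatorname{rank}\Gamma\le A+r$.*

*Proof.* In (5), only the second form can enlarge $V$, and only the third can enlarge $\Gamma$. Each step adds at most one generator. ∎

**Proposition 3.** *In the homogeneous family, the functions $N(i,j)$ with $1\le i,j\le\ell$ are linearly independent over $\mathbb R$. Those with $1\le j\le i\le\ell$ are multiplicatively independent modulo constants.*

*Proof.* For the rates (1), Algorithm 1 gives $p_i=d/\psi$, $x_i=\psi^i$ and $a_j=\gamma^j/d$. Put $q=\gamma\psi$ and $S_m(q)=1+q+\dots+q^{m-1}$. Then $\tau_m=\psi q^{-m}S_m(q)$, and
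$$d\,N(i,j)=\gamma^j\bigl(1+\psi^{i+1}q^{-m}S_m(q)\bigr),\qquad m=\min(i,j). \tag{6}$$
For $i,j\ge1$ this is a polynomial in $\gamma,\psi$. Its unique term of highest degree in $\psi$ is $\psi^i\gamma^{j-1}$. These monomials are distinct, which proves the first statement.

For the second statement use $d,q,\psi$ as variables. If $1\le j\le i$, then
$$d\,N(i,j)=\psi^{-j}G_{ij},\qquad G_{ij}=q^j+\psi^{i+1}S_j(q).$$
Each $G_{ij}$ is irreducible in $\mathbb C[q,\psi]$. For $j=1$ it is monic and linear in $q$. For $j\ge2$, its coefficients $q^j$ and $S_j(q)$ are coprime, and $S_j$ has a simple nonzero root. Eisenstein's criterion at that root applies to the reversed polynomial $q^jX^{i+1}+S_j(q)$.

The degrees of $G_{ij}$ in $q$ and $\psi$ are $j$ and $i+1$, so no two of these polynomials are proportional. Unique factorization completes the proof. ∎

The right side of (6) does not depend on $\ell$ and satisfies the recursions of [7, §2.3]. The lower bound therefore also applies to the leading block of the infinite inverse computed there.

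### 2.3 The Lower Bound in the Non-Homogeneous Case

*Proof of Theorem 1.* In the two larger families, the entries of $N$ are defined and positive at every point of the form (1). A linear or multiplicative relation between them would therefore specialize to a relation in the homogeneous family. So the conclusions of Proposition 3 hold in all three families.

A program that inverts $B$ consequently has $\dim V\ge\ell^2$ and $\operatorname{rank}\Gamma\ge\ell(\ell+1)/2$. Proposition 2 gives the stated bounds. ∎

## 3 The Cost of a Second Nonzero Column

### 3.1 A Trade-off between Additions and Multiplications

In Sections 3.1–3.3, the symbols $x_i,h_i,y_j,a_j$ $(1\le i,j\le n)$ are independent variables over a field $k\supseteq\mathbb R$, and $K$ is the field they generate. We call $(x_i,h_i)$ *row block* $i$ and $(y_j,a_j)$ *column block* $j$.

Let $E$ and $F$ be disjoint sets of pairs $(i,j)$. For $e=(i,j)\in E$ put
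$$c_e=x_iy_j+h_ia_j .$$
For $e=(i,j)\in F$ let $c_e$ be a nonzero element of $K$ with the following two properties.

* **(F1)** It is homogeneous of degree one in row block $i$ and in column block $j$, and of degree zero in every other block.
* **(F2)** There is no $(i',j')\in E$ such that it depends on both row block $i'$ and column block $j'$.

**Theorem 3.** *Suppose that a program with constants in $k$ and $r$ arbitrary inputs from $K$ computes all $c_e$, $e\in E\cup F$, up to nonzero constant factors. Then*
$$3(M+A)\ge 7|E|+3|F|-7r-3 .$$

Proposition 2 accounts for two operations for each pair in $E$ and one for each pair in $F$. To find further operations we pass to initial forms. Apart from at most $r$ exceptions, each pair in $E$ then either contributes an extra dimension to $V$ or yields a factorization of $c_e$. A matrix of second derivatives limits the number of such factorizations.

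### 3.2 Initial Forms

Choose positive reals $\omega_1,\dots,\omega_n,\omega_1',\dots,\omega_n'$ that are linearly independent over $\mathbb Q$. Give weight $\omega_i$ to both variables of row block $i$, and weight $\omega'_j$ to both variables of column block $j$.

Call a quotient of weighted homogeneous polynomials *homogeneous*. Such a function is homogeneous in each block separately, and its weight determines its degrees in the blocks. In particular, for $e=(i,j)\in E\cup F$, the function $c_e$ has weight $\lambda_e=\omega_i+\omega_j'$. These weights are distinct.

For a nonzero polynomial $f$, let $\operatorname{in}f$ be its part of lowest weight, and let $\nu(f)$ be that weight. Extend $\operatorname{in}$ multiplicatively to $K^*$, and extend $\nu$ to a valuation of $K$.

For a finite-dimensional $k$-subspace $X\subset K$, put
$$X_\lambda=\{\operatorname{in}f: f\in X,\ \nu(f)=\lambda\}\cup\{0\}.$$
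This space is isomorphic to the quotient of $\{f\in X:\nu(f)\ge\lambda\}$ by $\{f\in X:\nu(f)>\lambda\}$. Hence $\sum_\lambda\dim X_\lambda=\dim X$.

Let $\theta$ be the $k$-derivation that multiplies each variable by its weight. It multiplies every homogeneous function by its weight, and $\nu(\theta f)\ge\nu(f)$ by the quotient rule. Therefore
$$\operatorname{in}(\theta f)=\nu(f)\operatorname{in}f\qquad\text{if }\nu(f)\ne0. \tag{7}$$

Now fix a program as in Theorem 3. Taking initial forms defines a homomorphism $\Gamma\to K^*/k^*$. Let $\Gamma_1$ be its kernel and $\Gamma'$ its image. Put
$$W=\operatorname{span}_k\{\theta v/v: v\in\Gamma_1\}.$$
The logarithmic derivative turns products into sums and vanishes on constants, so $\dim W\le\operatorname{rank}\Gamma_1$.

The polynomials $c_e$, $e\in E$, are irreducible and pairwise nonproportional, and their classes lie in $\Gamma'$. Write $\operatorname{ord}_e$ for the exponent of $c_e$ in a rational function. Then $\Gamma'$ is the direct product of the free abelian group on these $c_e$ and the group
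$$J=\{g\in\Gamma':\operatorname{ord}_eg=0\text{ for all }e\in E\}.$$
With $m=\dim V-|E|-|F|$, Proposition 2 gives
$$m\le M+r+1-|E|-|F|,\qquad \operatorname{rank}J+\dim W\le A+r-|E|. \tag{8}$$

Each space $V_{\lambda_e}$ contains $c_e$. Put
$$m_1=\sum_{e\in E\cup F}(\dim V_{\lambda_e}-1).$$
Call a pair $e\in E$ *thin* if $\dim V_{\lambda_e}=1$ and no input has valuation $\lambda_e$. The set $T$ of thin pairs satisfies
$$|E|\le |T|+m_1+r. \tag{9}$$
For $e\in T$, let $f_e$ be the first node with valuation $\lambda_e$. We order $T$ by the positions of these nodes in the program.

**Proposition 4.** *For each $e\in T$ there are homogeneous functions $P_e,Q_e$, with classes in $\Gamma'$, such that $c_e$ is a constant multiple of $P_eQ_e$ or of $P_e/Q_e$. Each of $P_e,Q_e$ is the initial form of a node preceding $f_e$, or belongs to some $W_\lambda$.*

*Proof.* Since $e$ is thin, $\operatorname{in}f_e$ is a constant multiple of $c_e$, and $f_e$ has one of the forms (5). No earlier node has valuation $\lambda_e$, which excludes the first form. For the second form, take $P_e=\operatorname{in}g$ and $Q_e=\operatorname{in}g'$.

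Suppose that $f_e=\alpha g+\beta g'$. The valuation of $f_e$ differs from those of both summands, so their initial forms cancel. Thus $v=-\beta g'/(\alpha g)$ satisfies $\operatorname{in}v=1$, and its class lies in $\Gamma_1$. Since $f_e=\alpha g(1-v)$, we may take
$$P_e=\operatorname{in}g,\qquad Q_e=\operatorname{in}(1-v)=\frac{\operatorname{in}f_e}{\alpha\operatorname{in}g}.$$
Both classes lie in $\Gamma'$. Also $\nu(Q_e)>0$, and (7) gives $\operatorname{in}(\theta v/v)=-\nu(Q_e)Q_e$. Hence $Q_e\in W_{\nu(Q_e)}$. ∎

### 3.3 The Number of Thin Pairs

**Proposition 5.** *We have $|T|\le\operatorname{rank}J+3(m+\dim W)-m_1$.*

*Proof.* We construct a nonsingular $T\times T$ matrix over $K$ and then bound its rank.

*Step 1: differential operators.* Use the coordinates $h_i$, $s_i=x_i/h_i$, $y_j$ and $t_j=a_j/y_j$. For $e=(i,j)\in E$ we then have $c_e=h_iy_j(s_i+t_j)$, and we put $\kappa_e=1/(s_i+t_j)$. The derivations
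$$
\partial_i=\frac{\partial}{\partial s_i},\qquad D_i=h_i\frac{\partial}{\partial h_i},\qquad
\partial_j'=\frac{\partial}{\partial t_j},\qquad D_j'=y_j\frac{\partial}{\partial y_j}
$$
commute. The operators $D_i$ and $D_j'$ multiply a homogeneous function by its degree in the corresponding block.

Define three $k$-linear maps $K\to K^T$ by their coordinates at $(i,j)\in T$:
$$\Phi_0f=(\partial_i\partial_j'f),\qquad \Phi_1f=(D_i\partial_j'f+\partial_iD_j'f),\qquad \Phi_2f=(D_iD_j'f).$$
For $f\ne0$ and $e\in T$, put
$$
R_e(f)=\frac{\Phi_0f-\kappa_e\Phi_1f+\kappa_e^2\Phi_2f}{f},\qquad
\Psi(f)=\bigl(\partial_i(\partial_j'f/f)\bigr)_{(i,j)\in T}.
$$
Both are unchanged when $f$ is multiplied by a constant, and $\Psi$ turns products into sums.

Let $f$ be homogeneous, with degrees $\alpha_i$ in the row blocks and $\beta_j$ in the column blocks. Expanding the definitions gives
$$
R_e(f)_{(i,j)}=\Psi(f)_{(i,j)}+
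\Bigl(\frac{\partial_if}{f}-\kappa_e\alpha_i\Bigr)
\Bigl(\frac{\partial_j'f}{f}-\kappa_e\beta_j\Bigr). \tag{10}
$$
Each bracket turns products of functions into sums. For $f=c_e$, both brackets vanish for every $i$ and $j$. By Proposition 4, the two brackets for $P_e$ therefore either both equal those for $Q_e$ or both equal their negatives. In either case the products agree, so
$$R_e(P_e)-R_e(Q_e)=\Psi(P_e/Q_e). \tag{11}$$

*Step 2: parity.* Up to a constant factor, write
$$P_e/Q_e=g_e\prod_{e'\in E}c_{e'}^{\,n_{ee'}},\qquad g_e\in J .$$
The left side is a constant multiple of $c_e$ or of $c_e/Q_e^2$. Hence $n_{ee}$ is odd, and $n_{ee'}$ is even for $e'\ne e$.

Let $\mathbf 1_{e'}$ denote the unit vector of $K^T$ at $e'$. For $e'\in T$, direct differentiation gives
$$\Psi(c_{e'})=-\kappa_{e'}^2\mathbf 1_{e'},\qquad R_e(c_{e'})=(\kappa_e^2-2\kappa_e\kappa_{e'})\mathbf 1_{e'}. \tag{12}$$
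For $e'\in E\setminus T$ we have $\Psi(c_{e'})=0$.

Call a factor $P_e$ or $Q_e$ *reused* if it is the initial form of a node preceding $f_e$ and has weight $\lambda_{e'}$ for some $e'\in T$. In that case it is a constant multiple of $c_{e'}$, and $e'$ precedes $e$.

Split the left side of (11) as $\rho_e+\sigma_e$. Here $\rho_e$ collects, with their signs, the terms of the reused factors, and $\sigma_e$ collects the other terms. Then (11) becomes
$$X_e:=\sum_{e'\in T}n_{ee'}\kappa_{e'}^2\mathbf 1_{e'}+\rho_e=\Psi(g_e)-\sigma_e. \tag{13}$$

Let $X$ be the matrix with rows $X_e$. By (12), its entries are polynomials in the $\kappa_e$ with integer coefficients, and the rows $\rho_e$ form a strictly lower triangular matrix. Evaluate $X$ at $s_i=t_j=1/2$, where every $\kappa_e$ equals $1$. The result is an integer matrix which, modulo $2$, is lower triangular with ones on the diagonal. Thus $\det X\ne0$ in $K$, and
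$$\operatorname{rank}_KX=|T|.$$
Only the explicit left side of (13) has been evaluated. The program need not be defined at this point.

*Step 3: the rank of the right side.* The rows $\Psi(g_e)$ span a space of dimension at most $\operatorname{rank}J$.

Every factor that is not reused lies in the $k$-space
$$Y=\sum_{\lambda\notin\{\lambda_e:\,e\in T\}}V_\lambda+\sum_\lambda W_\lambda ,$$
whose dimension is at most $\dim V-|T|+\dim W$. The matrix with rows $\sigma_e$ can therefore be written as
$$U_0-\Delta U_1+\Delta^2U_2,\qquad \Delta=\operatorname{diag}(\kappa_e)_{e\in T},$$
where the rows of $U_b$ lie in the $K$-span of $\Phi_b(Y)$. In particular, $\operatorname{rank}_KU_b\le\dim_k\Phi_b(Y)$.

The space $Y$ contains the $|E|+|F|-|T|$ independent functions $c_e$ with $e\in(E\cup F)\setminus T$. None of them depends on both blocks of a pair in $T$. This is clear for $e\in E\setminus T$, and it follows from (F2) for $e\in F$. All three maps $\Phi_b$ therefore annihilate these functions, so
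$$\operatorname{rank}U_0\le m+\dim W,\qquad \operatorname{rank}U_1\le m+\dim W .$$

For $e\in(E\cup F)\setminus T$, the map $\Phi_2$ annihilates all of $V_{\lambda_e}$, because $\alpha_i\beta_j=0$ on that space for every $(i,j)\ne e$. These spaces have total dimension $|E|+|F|-|T|+m_1$. Hence
$$\operatorname{rank}U_2\le m-m_1+\dim W .$$
By (13), the sum of the four rank bounds is at least $|T|$. ∎

*Proof of Theorem 3.* Combining (9), Proposition 5 and (8), we find
$$
|E|\le 3m+3(\operatorname{rank}J+\dim W)+r\le 3(M+A)-6|E|-3|F|+7r+3 .\qquad∎
$$

### 3.4 The Two-Column Matrix

We now let $x_i,h_i,y_i,a_i$ denote the quantities of Algorithm 1 again. To apply Theorem 3, we must show that they are independent variables.

**Proposition 6.** *In the two-column family, the functions $d_0$ and $x_i,h_i,y_i,a_i$ $(1\le i\le\ell)$ generate the field of rational functions of the rates. They are algebraically independent over $\mathbb R$.*

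*Proof.* We recover the rates from these functions. First, $\tau_i=y_i/a_i$ and $\eta_i=h_i-1$. Stage 2 then gives
$$
p_i=\frac1{a_ix_i(\tau_i-\tau_{i-1})},\quad d_i=\frac{p_ix_i}{x_{i-1}}\quad(1\le i\le\ell),\qquad
u_i=\frac{a_{i+1}p_{i+1}}{a_i}\quad(1\le i<\ell).
$$
The proof of Proposition 1 shows that $\delta=h_1+x_1\tau_1-1$, which gives $u_0=d_0/\delta$. Next, $Lx=0$ determines each sum $z_i+w_i$, and hence $L$. Finally, $w=-L\eta/\delta$ by (3).

Thus $4\ell+1$ functions generate a field of transcendence degree $4\ell+1$. They must be algebraically independent. ∎

*Proof of Theorem 2.* The upper bounds were proved in Section 2.1. For the lower bound take $k=\mathbb R(d_0)$ and $n=\ell$. By Proposition 6, a program that inverts $B$ is a program in the field $K$ of Section 3.1. Let
$$E=\{(i,j):1\le j<i\le\ell\},\qquad F=\{(i,j):1\le i\le j\le\ell\},\qquad c_{(i,j)}=N(i,j).$$
By (2), the entries indexed by $E$ have the required form. For $(i,j)\in F$,
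$$N(i,j)=(h_i+x_iy_i/a_i)\,a_j ,$$
which satisfies (F1). This function involves only row block $i$ and column blocks $i$ and $j\ge i$, so it also satisfies (F2). Theorem 3 gives
$$3(M+A)\ge\tfrac72\ell(\ell-1)+\tfrac32\ell(\ell+1)-7r-3=5\ell^2-2\ell-7r-3 .\qquad∎$$

Whether the optimal constant for two columns equals $2$ remains open.

## 4 Applications

### 4.1 The Algorithms of Katehakis, Smit and Spieksma

Evaluated as written, the recursions of [7, Algorithm 1] use six operations per entry below the diagonal and four per entry above it. Their total is $5\ell^2+O(\ell)$. By Theorem 1, this can be reduced asymptotically by the factor $10/3$ and by no larger factor.

Their Algorithm 2, for the homogeneous case, takes $\frac32\ell^2+O(\ell)$ operations when powers and repeated differences are stored. By Theorem 1, it is optimal up to $O(\ell)$ in both kinds of operation.

### 4.2 Proportional Columns

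The case in which the two extra columns are proportional is singled out in [7, §2.1.2]. In that case the additional cost in Theorem 2 disappears.

**Proposition 7.** *If $w_i=\lambda z_i$ for all $i$, with $\lambda\ge0$ given, then $B$ can be inverted with $M=\ell^2+O(\ell)$ and $A=\frac12\ell^2+O(\ell)$.*

*Proof.* Put $\beta=1+\lambda\delta/(1+\lambda)$. By (3), $L(h-\beta\mathbf 1)=0$. Since $u_\ell=0$ and all $d_i$ are positive, a solution of $L\varphi=0$ is determined by $\varphi_\ell$, and is therefore a multiple of $x$. Comparing the entries at $0$ gives $h=\beta\mathbf 1+(1-\beta)x$. So for $i>j\ge1$,
$$N(i,j)=\beta a_j+x_i\bigl(y_j+(1-\beta)a_j\bigr).$$
After $O(\ell)$ preliminary operations, each such entry takes one multiplication and one addition. ∎

### 4.3 Matrices of Rank Two

Consider the product of a general $n\times2$ matrix and a general $2\times n$ matrix. The usual formula needs only $n^2$ additions, and (4) needs only $n^2+2n$ multiplications. Apply Theorem 3 with $E=\{1,\dots,n\}^2$ and $F=\emptyset$. It shows that every program for this product takes at least $(\frac73-o(1))n^2$ operations, even if it may divide and receives $o(n^2)$ rational functions of both factors for free.
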